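# Sharp multistep error bounds for the linear inexact Uzawa algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest error that the linear inexact Uzawa algorithm can leave after $n$ steps on a symmetric saddle point problem, measured in the norm of Bramble, Pasciak and Vassilev. The preconditioner for the leading block is assumed to dominate that block and to have convergence factor at most $\delta<1$. The Schur complement preconditioner is assumed to have convergence factor at most $\gamma<1$. For every $n$, the error reduction factor is at most $(1+\sqrt2)\max(\gamma,\sqrt\delta)^n$, and neither the rate nor the universal constant can be lowered. When $\delta\ne\gamma^2$, we determine the worst case factor exactly for all sufficiently large $n$. If $\delta<\gamma^2$, it equals $\gamma^n$ after an explicit number of steps, so that inexact solves then cost nothing in the worst case. If $\delta>\gamma^2$, it is given by a trigonometric formula. The thresholds on $n$ depend only on $\gamma$ and $\delta$.

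**Key words.** saddle point problems, inexact Uzawa algorithm, preconditioners, worst case analysis, norms of matrix powers

**AMS subject classifications.** 65F10, 65N22

## 1. Introduction

This paper concerns the best possible form of the basic convergence theorem for the inexact Uzawa algorithm. Let $H_1$ and $H_2$ be finite dimensional real Hilbert spaces, and consider

$$\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix},\tag{1.1}$$

where $A$ is symmetric and positive definite on $H_1$ and $B:H_1\to H_2$ is onto. Discrete Stokes equations and mixed methods for elliptic problems are the standard examples. Uzawa's method [2] solves a system with $A$ in each step. The inexact method [3], [5] uses only a preconditioner $Q_A$ for $A$ and a preconditioner $Q_B$ for the Schur complement $BA^{-1}B^T$.

Bramble, Pasciak and Vassilev [3] proved the following theorem. If $(1-\delta)Q_A\le A<Q_A$ and $(1-\gamma)Q_B\le BA^{-1}B^T\le Q_B$, then $n$ steps multiply the error, in the norm (2.3) below, by at most $\rho^n$, where

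$$\rho=\frac{\gamma(1-\delta)+\sqrt{\gamma^2(1-\delta)^2+4\delta}}2.\tag{1.2}$$

This is optimal for $n=1$. The iteration operator is not normal, however, and the norms of its powers can be far below $\rho^n$.

Zulehner [11] extended the one step analysis to other scalings, and Neumüller and Smears [7] adapted his argument to a nonzero lower diagonal block. Chen and Wu [4] proved estimates of the form $C\tilde\rho^{\,n}$ for symmetrized inner iterations. The closest later work is that of Notay, who bounded the eigenvalues of the preconditioned system in terms of the quality of the two preconditioners [8], and proved norm estimates that account for nonnormality [9]. The spectral radius bound $\max(\gamma,\sqrt\delta)$ belongs to such eigenvalue analysis, and we claim no novelty for it. To our knowledge, the earlier work gives neither the best constant in front of this rate nor the worst case error after more than one step.

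Let $W_n=W_n(\gamma,\delta)$ be the smallest number that can replace $\rho^n$, for spaces of all dimensions. We define it under the slightly weaker hypotheses (2.1) and (2.2) below, and prove three results.

* For all $n$, $W_n\le(1+\sqrt2)\max(\gamma,\sqrt\delta)^n$. No smaller universal constant is possible (Theorem 1).
* If $\delta<\gamma^2$, then $W_n=\gamma^n$ for $n>1+12/(1-\gamma^2)+9\delta/(\gamma^2-\delta)$ (Theorem 2).
* If $\delta>\gamma^2>0$, then $W_n$ equals the explicit number $\rho_n$ of (2.6) for $n\ge n_0(\gamma,\delta)$ (Theorem 3).

The last two statements are equalities, and no commutativity of the operators is assumed. We do not determine $W_n$ below the thresholds or on the curve $\delta=\gamma^2$. There, our bounds fix it within a factor $1+\sqrt2$.

Section 2 defines the algorithm and gives lower bounds for $W_n$. Section 3 proves the estimate valid for all $n$. Sections 4 and 5 treat the cases $\delta<\gamma^2$ and $\delta>\gamma^2$. Section 6 applies the results to Stokes and stabilized problems.

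## 2. The inexact Uzawa algorithm and its worst case error

Let $Q_A$ and $Q_B$ be symmetric and positive definite on $H_1$ and $H_2$.

**Algorithm 2.1 (Inexact Uzawa).** *Starting from $(X_0,Y_0)$, compute for $j=0,1,\dots$*

$$X_{j+1}=X_j+Q_A^{-1}(F-AX_j-B^TY_j),\qquad Y_{j+1}=Y_j+Q_B^{-1}(BX_{j+1}-G).$$

Throughout, $\gamma,\delta\in[0,1)$ and, in the sense of quadratic forms,

$$(1-\delta)Q_A\le A\le Q_A,\tag{2.1}$$

$$(1-\gamma)Q_B\le BA^{-1}B^T\le(1+\gamma)Q_B.\tag{2.2}$$

Condition (2.2) says just that the method with exact solves contracts by $\gamma$ in the $Q_B$-norm. The errors $e_j=(x_j,y_j)=(X-X_j,Y-Y_j)$ are measured by

$$|||(x,y)|||^2=((Q_A-A)x,x)+(Q_By,y).\tag{2.3}$$

This is a norm if $A<Q_A$, and a seminorm otherwise. We define $W_n$ as the least constant such that $|||e_n|||\le W_n|||e_0|||$ for all problems satisfying (2.1) and (2.2) and all starting values.

Using $(Q_A\cdot,\cdot)$ and $(Q_B\cdot,\cdot)$ as inner products, we may assume in the proofs that $Q_A=I$ and $Q_B=I$. Write $|v|_K^2=(Kv,v)$ and set

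$$D=I-A,\qquad S=BA^{-1}B^T,\qquad R=I-S.$$

The hypotheses become $0\le D\le\delta$ and $\|R\|\le\gamma$. The errors satisfy

$$x_{j+1}=Dx_j-B^Ty_j,\qquad y_{j+1}=y_j+Bx_{j+1}.\tag{2.4}$$

In the variables $(D^{1/2}x,y)$, the expression (2.3) is the product norm and one step is the operator $\mathcal M$ below. We also need the reflection $J$:

$$\mathcal M=\begin{pmatrix}D&-D^{1/2}B^T\\ BD^{1/2}&I-BB^T\end{pmatrix},\qquad J=\begin{pmatrix}-I&0\\0&I\end{pmatrix}.$$

The symmetry of $J\mathcal M$ is the key observation of [3]. Applied to powers, it turns the norm estimate into a boundary value problem in $j$.

**Lemma 2.1.** *The operator $J\mathcal M^n$ has a real eigenvalue $\sigma$ with $|\sigma|=\|\mathcal M^n\|$. If $\sigma\neq0$, then (2.4) has a solution with*

$$e_n=\sigma Je_0,\qquad |||e_0|||>0.\tag{2.5}$$

*In particular, $W_n$ is the supremum of $\|\mathcal M^n\|$ over all admissible problems.*

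*Proof.* Since $\mathcal M^T=J\mathcal MJ$, the operator $J\mathcal M^n$ is symmetric, which gives $\sigma$. Let $(u,y)$ be an eigenvector and $\sigma\ne0$. The form of $\mathcal M$ shows that $u=D^{1/2}x$ for some $x$. The solution of (2.4) starting at $(x,y)$ has $D^{1/2}x_n=-\sigma u$ and $y_n=\sigma y$. Replacing $x$ by $-x_n/\sigma$ changes neither $D^{1/2}x$ nor any later iterate. ∎

Lower bounds come from scalar problems. For $0<\gamma^2\le\delta$, define $0<\theta_0<\theta_1<\pi/2$ and a function $\alpha$ by

$$\cos\theta_0=\sqrt\delta+\frac{\gamma(1-\delta)}{2\sqrt\delta},\qquad\cos\theta_1=\sqrt\delta,\qquad \alpha(\theta)=\frac{\cos\theta-\sqrt\delta}{\sin\theta}.$$

The first expression is at most $1-(1-\sqrt\delta)^2/2$, so $\theta_0$ is well defined. Put

$$m_n=\max_{\theta_0\le\theta\le\theta_1}|\alpha(\theta)\sin n\theta|,\qquad \rho_n=\delta^{n/2}\Big(m_n+\sqrt{1+m_n^2}\Big).\tag{2.6}$$

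Note that $\rho_1$ is the number $\rho$ of (1.2).

**Lemma 2.2.** *For all $n\ge1$, $W_n\ge\max(\gamma,\sqrt\delta)^n$. If $0<\gamma^2\le\delta$, then $W_n\ge\rho_n$.*

*Proof.* Take $H_1=H_2=\mathbb R$, $D=d\in[0,\delta]$ and $R=g\in[0,\gamma]$. Then $\mathcal M$ has determinant $d$ and trace $t=2d+g(1-d)$. Hence $\mathcal M^n=p_n\mathcal M-dp_{n-1}I$, where $p_0=0$, $p_1=1$ and $p_{j+1}=tp_j-dp_{j-1}$. The symmetric matrix $J\mathcal M^n$ has determinant $-d^n$ and trace $\tau=g(1-d)p_n$, so

$$\|\mathcal M^n\|=\tfrac12\Big(|\tau|+\sqrt{\tau^2+4d^n}\Big).\tag{2.7}$$

The choices $(d,g)=(0,\gamma)$ and $(\delta,0)$ give the first claim. For the second, take $d=\delta$. Then $t=2\sqrt\delta\cos\theta$ with $\theta$ ranging over $[\theta_0,\theta_1]$, and $\tau=2\delta^{n/2}\alpha(\theta)\sin n\theta$. ∎

These examples, or their perturbations to small $d>0$, satisfy the original hypotheses of [3]. All sharpness statements below therefore hold for that smaller class too, when $\delta>0$.

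## 3. An estimate for every number of steps

In this section we construct an energy which decays at the optimal rate and which $J$ changes by a bounded factor. By Lemma 2.1, this is enough to bound $W_n$.

**Theorem 1.** *Assume (2.1) and (2.2). Then the errors of Algorithm 2.1 satisfy*

$$|||e_n|||\le(1+\sqrt2)\max(\gamma,\sqrt\delta)^n\,|||e_0|||,\qquad n=1,2,\dots.\tag{3.1}$$

*The rate cannot be lowered for any $\gamma,\delta$, and no constant below $1+\sqrt2$ is valid for all $\gamma,\delta,n$.*

*Remark 3.1.* We have $\max(\gamma,\sqrt\delta)<\rho$ whenever $\gamma,\delta>0$. The energy used below is the classical one for a damped leapfrog scheme. Comparing a definite form with its reflection under $J$ is related to the condition number bound of Slapničar and Veselić [10].

*Proof of Theorem 1.* Fix $r$ with $\max(\gamma,\sqrt\delta)<r<1$, and put

$$\varepsilon=1-r^2,\qquad L=r^{-2}D,\qquad P=I-L.$$

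Then $L\ge0$, $P>0$ and $A=\varepsilon I+r^2P$.

We first rewrite (2.4) as a second order recurrence. Let $\Gamma=A^{-1}-A^{-1}B^TS^{-1}BA^{-1}$, so that $B\Gamma=0$ and $\Gamma A\Gamma=\Gamma$. To each $e=(x,y)$ we attach the vectors

$$w=A^{-1}B^TS^{-1}y,\qquad k=-\Gamma Dx,\qquad z=w+k,$$

$$z^-=z-x,\qquad z^+=z+Dx-B^Ty,\qquad v=z^+-r^2z^-.$$

They satisfy

$$Bz=y,\qquad Bk=0,\qquad (Aw,k)=0,\qquad |k|_A^2=-(k,Dx),\qquad |w|_A^2=(S^{-1}y,y).\tag{3.2}$$

Along a solution of (2.4), we have $w_{j+1}-w_j=(I-\Gamma A)x_{j+1}$. Since $\Gamma Dx_j=\Gamma x_{j+1}$, we also have $k_{j+1}-k_j=\Gamma Ax_{j+1}$. Hence $z_{j+1}-z_j=x_{j+1}$, that is, $z_{j+1}=z_j^+$ and $z_{j+1}^-=z_j$.

Let $T=I+D-B^TB$ and define

$$\mathcal E(f,g)=|f|_{I+L}^2+r^2|g|_{I+L}^2-2(Tf,g),$$

$$E(e)=\mathcal E(z^+,z),\qquad U(e)=|z^+|^2-|z|_D^2.$$

With $\tilde z=r^2z^-$ we have $Tz=z^++L\tilde z$, and therefore

$$\begin{aligned}\mathcal E(z^+,z)&=r^2|z|^2+|z|_D^2-|z^+|^2+|z^+|_L^2-2(L\tilde z,z^+),\\ r^2\mathcal E(z,z^-)&=r^2|z|^2+|z|_D^2+|\tilde z|^2-|\tilde z|_L^2-2(\tilde z,z^+).\end{aligned}\tag{3.3}$$

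Subtracting these equations gives the first identity below. Completing the square in the first equation gives the second. For $j\ge1$,

$$r^2E(e_{j-1})=E(e_j)+|v_j|_P^2,\tag{3.4}$$

$$E(e_j)=r^2U(e_{j-1})-U(e_j)+|v_j|_L^2.\tag{3.5}$$

Identity (3.5) will be needed in Section 4.

We next write $E$ as a sum of squares. Set

$$a=Dx+\varepsilon k,\qquad b=\varepsilon w-B^Ty,\qquad p=a+b=z^+-r^2z.$$

Insert $L\tilde z=Dz-Dx$ in the first line of (3.3), and use $r^2I+\varepsilon D=I-\varepsilon A$. This gives

$$E(e)=|p|_L^2+|Dx|^2-\varepsilon|z|_A^2+|z|^2-|z-B^Ty|^2.$$

By (3.2), $|z|_A^2=|w|_A^2+|k|_A^2$ and $|Dx|^2-\varepsilon|k|_A^2=|a|^2+\varepsilon r^2|k|_P^2$. Moreover,

$$|z|^2-|z-B^Ty|^2=2|y|^2-(Sy,y)+|B^Ty|_{DA^{-1}}^2,$$

and $2I-S-\varepsilon S^{-1}=(r^2-R^2)S^{-1}$. Consequently,

$$E(e)=|a|^2+|a+b|_L^2+\varepsilon r^2|k|_P^2+|B^Ty|_{DA^{-1}}^2+((r^2-R^2)S^{-1}y,y).\tag{3.6}$$

All terms are nonnegative. If $E(e)=0$, then $y$, $k$ and $a$ vanish, so $Dx=0$ and $|||e|||=0$.

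The map $J$ changes the signs of $a$ and $k$ and fixes $b$ and $y$. The matrix $\left(\begin{smallmatrix}1&0\\2&-1\end{smallmatrix}\right)$ sends $(a,a+b)$ to $(a,a-b)$ and has norm $1+\sqrt2$. Thus

$$|a|_L^2+|a-b|_L^2\le(1+\sqrt2)^2\big(|a|_L^2+|a+b|_L^2\big).$$

Since $|a|^2=|a|_L^2+|a|_P^2$, it follows from (3.6) that

$$E(Je)\le(1+\sqrt2)^2E(e).\tag{3.7}$$

Now take the solution (2.5). By (3.7) and (3.4),

$$\sigma^2E(e_0)=E(Je_n)\le(1+\sqrt2)^2r^{2n}E(e_0),$$

and $E(e_0)>0$. Letting $r$ decrease to $\max(\gamma,\sqrt\delta)$ proves (3.1).

The rate is optimal by Lemma 2.2. For the constant, let $n\ge2$ and $\gamma=\sqrt\delta=1-2\sin(\pi/(4n))$. Then $\theta_0=\pi/(2n)$, and

$$m_n\ge\alpha(\theta_0)=\frac{1+\gamma}{2\cos(\pi/(4n))}\to1\qquad(n\to\infty).$$

By Lemma 2.2 and (3.1), $W_n/\gamma^n$ tends to $1+\sqrt2$ along this sequence. ∎

Any bound for $W_n$ also controls the first error component in the energy norm.

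**Corollary 3.1.** *Under (2.1) and (2.2), for $n\ge1$,*

$$(Ax_{n+1},x_{n+1})^{1/2}\le\sqrt{1+\gamma}\;W_n|||e_0|||.$$

*Proof.* From $S\le1+\gamma$ we get $B^TB\le(1+\gamma)A$. The map $(u,y)\mapsto D^{1/2}u-B^Ty$ thus has squared norm $\|D+B^TB\|\le1+\gamma$. Now use (2.4) and $A\le I$. ∎

## 4. Analysis of the case $\delta<\gamma^2$

In this case the constant in (3.1) drops to one after finitely many steps. From then on, the inexact algorithm has the same worst case error as the algorithm with exact solves.

**Theorem 2.** *Let $\delta<\gamma^2$ and*

$$n>1+\frac{12}{1-\gamma^2}+\frac{9\delta}{\gamma^2-\delta}.\tag{4.1}$$

*Then $W_n=\gamma^n$. That is, (2.1) and (2.2) imply $|||e_n|||\le\gamma^n|||e_0|||$, and this bound is attained.*

*Remark 4.1.* Neither hypothesis can be dropped. If $\delta\ge\gamma^2>0$, then $W_n\ge\rho_n>\gamma^n$ for every $n$. Next, take $g=\gamma>0$, $n\ge2$ and $d\to0$ in (2.7). From $p_n=t^{n-1}-(n-2)dt^{n-3}+O(d^2)$ we find

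$$\tau=\gamma^n+d\gamma^{n-2}(1-\gamma)\big(2-n(1-\gamma)\big)+O(d^2).$$

Hence $W_n>\gamma^n$ for $2\le n<2/(1-\gamma)$, however small $\delta>0$ is. For $0<\delta\le\gamma^2/2$, the threshold (4.1) is therefore optimal up to an absolute factor.

*Proof of Theorem 2.* By Lemma 2.2, only the upper bound is needed. We keep the notation of Section 3. Put $\kappa=\delta/(r^2-\delta)$, and take $r>\gamma$ so close to $\gamma$ that

$$n-1>12/\varepsilon+9\kappa.\tag{4.2}$$

Define $V=U+\kappa E$. For a solution of (2.4), let $\hat e_j=r^{-j}e_j$. Since $L\le\kappa P$, identities (3.4) and (3.5) give

$$E(\hat e_j)\le E(\hat e_{j-1}),\qquad E(\hat e_j)\le V(\hat e_{j-1})-V(\hat e_j).\tag{4.3}$$

Theorem 1 and (2.4) show that $\hat e_j\to0$. As $e_0$ is arbitrary, (4.3) implies that the quadratic form $V$ is nonnegative.

Suppose that $|\sigma|>r^n$, and take the solution (2.5). Write $e=\hat e_n$. Then $e_0=(r^n/\sigma)Je$, so $V(e_0)\le V(Je)$. From here on, $x,y,w,k,a,p,v$ are the vectors attached to $e$. By (3.4),

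$$E_*:=E(\hat e_{n-1})=E(e)+|v|_P^2>0.$$

Summing (4.3) over $1\le j\le n$ yields

$$(n-1)E_*\le V(Je)-V(e).\tag{4.4}$$

We estimate the right hand side. We have $U(e)=|k+Dx+w-B^Ty|^2-|k+w|_D^2$. By (3.2), the terms bilinear in $x$ and $y$ add up to $2(Dx,w-B^Ty)$. Together with (3.7) and $D=r^2L$, this gives

$$V(Je)-V(e)\le4\,|r^2x|_L\,|w-B^Ty|_L+(2+2\sqrt2)\kappa E_*.\tag{4.5}$$

Since $\varepsilon(w-B^Ty)=p-a+r^2B^Ty$, formula (3.6) shows that

$$\varepsilon|w-B^Ty|_L\le|p|_L+|a|+|B^Ty|_{DA^{-1}}\le\sqrt{3E_*}.$$

Next, $Dx=a-\varepsilon k$ and $r^2x=v-p$. From $I=D+A$ we obtain

$$r^2x=r^2a-\varepsilon r^2k+Av-Ap.$$

The operators $A$, $L$ and $P$ commute, and $A^2L\le AL=\varepsilon L+r^2PL\le(1+\varepsilon\kappa)P$. By (3.6) and the Schwarz inequality,

$$|r^2x|_L\le|a|+\sqrt{\varepsilon\kappa}\,\big(\sqrt\varepsilon\,r|k|_P\big)+\sqrt{1+\varepsilon\kappa}\,|v|_P+|p|_L\le\sqrt{(3+2\varepsilon\kappa)E_*}.$$

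As $3(3+2\varepsilon\kappa)\le(3+\varepsilon\kappa)^2$, inequalities (4.4) and (4.5) now give

$$n-1\le12/\varepsilon+(6+2\sqrt2)\kappa,$$

contrary to (4.2). Hence $|\sigma|\le r^n$, and we let $r$ decrease to $\gamma$. ∎

## 5. Analysis of the case $\delta>\gamma^2$

Here the slowest errors oscillate, and the worst case depends on their phase at step $n$. We show that for large $n$ no problem is worse than the scalar examples of Section 2.

**Theorem 3.** *Let $0<\gamma^2<\delta<1$. There is $n_0$, depending only on $\gamma$ and $\delta$, such that $W_n=\rho_n$ for all $n\ge n_0$. That is, for these $n$, (2.1) and (2.2) imply*

$$|||e_n|||\le\delta^{n/2}\Big(m_n+\sqrt{1+m_n^2}\Big)|||e_0|||,$$

*with $m_n$ given by (2.6), and this bound is attained.*

*Remark 5.1.* It follows that $\delta^{-n/2}W_n\to\alpha(\theta_0)+\sqrt{1+\alpha(\theta_0)^2}$. We do not compute $n_0$. In the omitted case $\gamma=0$, the theorem of [3] and Lemma 2.2 already give $W_n=\delta^{n/2}$ for all $n$.

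The proof expresses an arbitrary problem as an average of scalar problems with $D=\delta$. This is a version of the familiar representation of a damped system as part of a conservative one; see, e.g., [6]. The average includes inadmissible scalar problems, some much worse than $\rho_n$. Three lemmas will show that the averaging measure cannot concentrate on them.

In this section $r=\sqrt\delta$, and the auxiliary notation of Sections 3 and 4 is no longer in force. Positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $\gamma$ and $\delta$. We complexify the spaces, with inner products linear in the first argument. The variables $\zeta,\xi\in\mathbb C$ and $\theta,t\in\mathbb R$ are always related by

$$\xi=\zeta+\delta/\zeta,\qquad t=2r\cos\theta.$$

The operator $Z=2\delta+(1-\delta)R$ has its spectrum in $[t_-,t_0]$, where

$$t_-=2\delta-(1-\delta)\gamma=:2r\cos\theta_-,\qquad t_0=2\delta+(1-\delta)\gamma=2r\cos\theta_0.$$

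We have $\alpha'(\theta)=-(1-r\cos\theta)/\sin^2\theta<0$. Also $|\alpha(\theta_-)|<\alpha(\theta_0)$, because $|t_-|<t_0$. Fix $\theta_-<\theta_2<\theta_3<\pi$ with $|\alpha(\theta_3)|<\alpha(\theta_0)$, and put

$$\Theta=[0,\theta_0)\cup[\theta_2,\pi],\qquad\Delta=|\theta-\theta_0|.$$

By block elimination, the lower right block of $(\zeta-\mathcal M)^{-1}$ is the inverse of

$$\begin{aligned}\Phi(\zeta)&=\zeta-1+\zeta B(\zeta-D)^{-1}B^T\\&=\zeta-R+(1-\zeta)BDA^{-1}(\zeta-D)^{-1}B^T.\end{aligned}\tag{5.1}$$

Set $\Psi(\zeta)=(1-\delta/\zeta)\Phi(\zeta)$ and $N(\zeta)=(\delta-D)^{1/2}(\zeta-D)^{-1}B^T$. Then

$$\begin{aligned}\Psi(\zeta)&=\xi-1-\delta+BB^T-B(\delta-D)(\zeta-D)^{-1}B^T\\&=\xi-Z+(\zeta-1)B(\delta-D)A^{-1}(\zeta-D)^{-1}B^T.\end{aligned}\tag{5.2}$$

The first line implies

$$\Psi(\zeta)-\Psi(\zeta')=\xi-\xi'+(\zeta-\zeta')N(\bar\zeta)^*N(\zeta'),\tag{5.3}$$

$$\operatorname{Im}(\Psi(\zeta)a,a)=\operatorname{Im}\xi\,|a|^2+\operatorname{Im}\zeta\,|N(\zeta)a|^2.\tag{5.4}$$

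Since $\|B\|^2\le2$ and $\delta<r$, both $\Psi$ and $N$ are analytic and bounded by $C$ on a fixed annulus around $|\zeta|=r$.

**Lemma 5.1.** *If $\theta\in\Theta$ and $|\zeta-re^{i\theta}|\le c\Delta$, then $\|\Psi(\zeta)^{-1}\|\le C/\Delta$.*

*Proof.* As $\Psi$ is uniformly Lipschitz near the circle, it suffices to take $\zeta=re^{i\theta}$. The second line of (5.1) gives $\Phi(r)\ge r-\gamma$ and $\Phi(-r)\le-(r-\gamma)$. This settles all $\theta$ within a fixed distance of $0$ or $\pi$.

For the other $\theta$, (5.4) gives $|N(\zeta)a|^2\le C|(\Psi(\zeta)a,a)|$. The distance from $t$ to $[t_-,t_0]$ is at least $c\Delta$, so the second line of (5.2) gives

$$c\Delta|a|^2\le|(\Psi(\zeta)a,a)|+C|N(\zeta)a|^2\le C|(\Psi(\zeta)a,a)|.\qquad∎$$

Fix a real unit vector $y\in H_2$. By Theorem 1, $\mathcal M$ has spectral radius at most $r$, so $\Psi(\zeta)$ is invertible for $|\zeta|>r$. The map $\zeta\mapsto\xi$ takes this region bijectively onto $\mathbb C\setminus[-2r,2r]$ and preserves the upper half plane. Define

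$$\mathcal G(\xi)=(\Psi(\zeta)^{-1}y,y)\quad(|\zeta|>r),\qquad\varphi(\zeta)=N(\zeta)\Psi(\zeta)^{-1}y.$$

We use the classical representation and inversion theorems [1]. An analytic function $\mathcal G$ on the upper half plane, with $\operatorname{Im}\mathcal G\le0$ and $i\eta\,\mathcal G(i\eta)\to1$ as $\eta\to\infty$, has the form

$$\mathcal G(\xi)=\int\frac{d\mu(t)}{\xi-t}\tag{5.5}$$

for a probability measure $\mu$. On any open real interval to which $\mathcal G$ extends continuously, $\mu$ has density $-\operatorname{Im}\mathcal G/\pi$.

Our function satisfies these hypotheses by (5.2) and (5.4). It is real on $\mathbb R\setminus[-2r,2r]$, so we may regard $\mu$ as a measure in $\theta\in[0,\pi]$. Lemma 5.1 and (5.4) give

$$d\mu=\frac{2\delta}{\pi}\sin^2\theta\,|\varphi(re^{i\theta})|^2\,d\theta\qquad\text{on }\Theta.\tag{5.6}$$

The next lemma bounds this density by a quantity which vanishes when $\mu$ is a point mass at a chosen angle.

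**Lemma 5.2.** *Let $n$ be large, $\theta_*\in[\theta_0,\theta_1]$ and $t_*=2r\cos\theta_*$. Put*

$$x=n(t_*-t),\qquad q=\frac{x^2}{1+x^2},\qquad\Lambda=\int q\,d\mu.$$

*Then*

$$\Big|\frac{d^k}{d\theta^k}|\varphi(re^{i\theta})|^2\Big|\le C_k\Lambda\Delta^{-k-4}\qquad(\theta\in\Theta,\ k\ge0),\tag{5.7}$$

$$|\varphi(re^{i\theta})|^2\le C\Lambda/\Delta\qquad(\theta_0/2\le\theta<\theta_0,\ \ \theta_*-\theta\ge1/n).\tag{5.8}$$

*Proof.* Let $\eta=1/n$ and $\xi_1=t_*+i\eta$, and let $\zeta_1$ be the corresponding point with $|\zeta_1|>r$. Then $|\zeta_1-re^{i\theta_*}|\le C\eta$ and $\operatorname{Im}\zeta_1\ge c$. Set $a=\Psi(\zeta_1)^{-1}y$ and $b=y-i\eta a$. By (5.5) and (5.4),

$$1-\Lambda=-\eta\operatorname{Im}\mathcal G(\xi_1)=\eta^2|a|^2+\eta\operatorname{Im}\zeta_1\,|N(\zeta_1)a|^2.$$

Since $|b|^2=1+2\eta\operatorname{Im}\mathcal G(\xi_1)+\eta^2|a|^2$, we obtain

$$\Lambda=|b|^2+\eta\operatorname{Im}\zeta_1\,|N(\zeta_1)a|^2.\tag{5.9}$$

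Apply (5.3), with $\zeta'=\zeta_1$, to $i\eta a$. The result is $(\xi-t_*)y=i\eta\Psi(\zeta)a+w$, where

$$w=(\xi-\xi_1)b-i\eta(\zeta-\zeta_1)N(\bar\zeta)^*N(\zeta_1)a.$$

By (5.9), $|w|\le C|\zeta-\zeta_1|\sqrt\Lambda$ on the annulus. Also $N(\zeta)=(\zeta_1-D)(\zeta-D)^{-1}N(\zeta_1)$, so $\eta|N(\zeta)a|\le C\sqrt{\eta\Lambda}$. Applying $N(\zeta)\Psi(\zeta)^{-1}$ therefore gives

$$|\xi-t_*|\,|\varphi(\zeta)|\le C\sqrt\Lambda\,\Big(\sqrt\eta+|\zeta-\zeta_1|\,\|N(\zeta)\Psi(\zeta)^{-1}\|\Big).\tag{5.10}$$

On the discs of Lemma 5.1, with $c$ decreased if necessary, we have $|\xi-t_*|\ge c\Delta$. Hence $|\varphi|\le C\sqrt\Lambda\,\Delta^{-2}$ there. Cauchy's estimates and the product rule give (5.7).

Now let $\zeta=re^{i\theta}$ with $\theta$ as in (5.8). By (5.4) and Lemma 5.1, $\|N\Psi^{-1}\|^2\le C\|\Psi^{-1}\|\le C/\Delta$. Moreover,

$$|\zeta-\zeta_1|\le C(\theta_*-\theta),\qquad|\xi-t_*|\ge c(\theta_*-\theta),\qquad\theta_*-\theta\ge\max(\eta,\Delta).$$

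Thus (5.8) follows from (5.10). ∎

These bounds degenerate at $\theta_0$. Near that point we use a moment inequality instead.

**Lemma 5.3.** *There is $\omega\in(\pi/2,\pi)$, depending only on $\gamma$ and $\delta$, such that for $0<\eta\le c$,*

$$\int\frac{t_0-t}{|t_0+\eta e^{i\omega}-t|^2}\,d\mu\ge0.$$

*Proof.* For $\zeta$ near $re^{i\theta_0}$ and $d\in[0,\delta]$, the number $(\zeta-1)/(\zeta-d)$ has imaginary part at least $c$ and modulus at most $C$. These numbers thus lie in a convex sector $0\le\arg\le\omega$ with $\pi/2<\omega<\pi$.

Take $\xi=t_0+\eta e^{i\omega}$. By the second line of (5.2) and $Z\le t_0$, every value $(\Psi(\zeta)a,a)$ lies in the same sector. The choice $a=\Psi(\zeta)^{-1}y$ shows that $\overline{\mathcal G(\xi)}$ does too. Hence $\operatorname{Im}((\xi-t_0)\mathcal G(\xi))\ge0$. By (5.5), this is the assertion. ∎

*Proof of Theorem 3.* By Lemmas 2.1 and 2.2, it suffices to exclude an eigenvalue $\sigma$ of $J\mathcal M^n$ with $|\sigma|>\rho_n$. Suppose there is one, with real eigenvector $e=(u,y)$, and put $s=\sigma/r^n$.

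For large $n$, the interval $[\theta_0,\theta_0+\pi/n]$ lies in $[\theta_0,\theta_1]$ and contains a point where $|\sin n\theta|=1$. Together with Theorem 1, this gives

$$\alpha(\theta_0+\pi/n)\le m_n\le\alpha(\theta_0),\qquad1+c\le|s|\le1+\sqrt2.\tag{5.11}$$

*Step 1: reduction to an integral inequality.* We have

$$(\sigma+\mathcal M^n)e=2\sigma(0,y),\qquad(\sigma-\mathcal M^n)e=2\sigma(u,0).$$

Since $\sigma+\mathcal M^n$ is invertible, $y\ne0$. Normalize $|y|=1$ and let $\mu$ be the associated measure. The operator

$$(\sigma-\mathcal M^n)(\sigma+\mathcal M^n)^{-1}=\frac1n\sum_{\zeta^n=-\sigma}\big(2\zeta(\zeta-\mathcal M)^{-1}-I\big)$$

maps $(0,y)$ to the orthogonal vector $(u,0)$. Using $\zeta\Phi^{-1}=(\zeta-\delta)\Psi^{-1}$ and (5.5), we get

$$0=\int\frac1n\sum_{\zeta^n=-\sigma}\Big(\frac{2(\zeta-\delta)}{\xi-t}-1\Big)d\mu.$$

With $\lambda=re^{i\theta}$, partial fractions show that the summand equals

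$$\frac{1-i\alpha(\theta)}2\,\frac{\zeta+\lambda}{\zeta-\lambda}+\frac{1+i\alpha(\theta)}2\,\frac{\zeta+\bar\lambda}{\zeta-\bar\lambda}.$$

The average of $(\zeta+\lambda)/(\zeta-\lambda)$ over the roots is $(s-e^{in\theta})/(s+e^{in\theta})$. Therefore

$$\int\frac{s^2-1-2s\,\alpha(\theta)\sin n\theta}{|s+e^{in\theta}|^2}\,d\mu=0,$$

with the integrand extended continuously to $0$ and $\pi$. Define

$$f(\theta)=\operatorname{sgn}(s)\,\alpha(\theta)\sin n\theta,\qquad h(\theta)=\frac{m_n-f(\theta)}{|s+e^{in\theta}|^2}.$$

The assumption $|\sigma|>\rho_n$ means that $(s^2-1)/(2|s|)>m_n$, so $\int h\,d\mu<0$. We will reach a contradiction by proving that, for large $n$,

$$\int h\,d\mu\ge0.\tag{5.12}$$

*Step 2: the critical peak.* Call $\theta$ a peak if $\operatorname{sgn}(s)\sin n\theta=1$. Let $\theta_p$ be the first peak greater than $\theta_0-n^{-7/5}$, and let $\mathcal I=[\theta_p-1/n,\theta_p+1/n]$. On $\mathcal I$ we have $-Cn^2\le f''\le-cn^2$, and $f'(\theta_p)=\alpha'(\theta_p)$ is bounded. So $f$ has its maximum over $\mathcal I$ at a critical point $\theta_c=\theta_p+O(n^{-2})$.

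Choose $\theta_*=\max(\theta_0,\theta_c)$, and define $x$, $q$ and $\Lambda$ as in Lemma 5.2. Then

$$|\theta_*-\theta_p|\le n^{-7/5},\qquad f(\theta_*)\le m_n,\qquad0\le-f'(\theta_*)\le Cn^{3/5},$$

and $f'(\theta_*)=0$ unless $\theta_*=\theta_0$. By Taylor's formula, on $\mathcal I$,

$$m_n-f(\theta)\ge-f'(\theta_*)(\theta-\theta_*)+cn^2(\theta-\theta_*)^2.$$

Also on $\mathcal I$, $n(\theta-\theta_*)=x/(2r\sin\theta_*)+O(x^2/n)$. The weight $|s+e^{in\theta}|^{-2}$ lies between $c$ and $C$ and differs from its value at $\theta_*$ by $O(|x|)$. Hence

$$h\ge\beta x+cx^2\quad\text{on }\mathcal I,$$

for a number $\beta$ with $0\le\beta\le Cn^{-2/5}$, which vanishes unless $\theta_*=\theta_0$.

To remove the linear term, put $\nu=n^{-1/3}$ and $\psi=\nu^2x/|x+\nu e^{i\omega}|^2$. Either $\beta=0$, or $t_*=t_0$ and Lemma 5.3 applies with $\eta=\nu/n$. In both cases

$$\beta\int\psi\,d\mu\ge0.\tag{5.13}$$

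From $|x+\nu e^{i\omega}|^2\ge c(x^2+\nu^2)$ we get $|\psi-x|\le Cx^2/\nu$ and $|\psi|\le C\nu^2/|x|$. Since $\beta/\nu\to0$, and $|x|\ge c$ outside $\mathcal I$, it follows that

$$h-\beta\psi\ge cq\ \text{ on }\mathcal I,\qquad\beta|\psi|\le Cn^{-16/15}\ \text{ outside }\mathcal I.\tag{5.14}$$

*Step 3: nearby peaks.* By (5.11), the monotonicity of $\alpha$ and the choice of $\theta_3$, there is $c_1>0$ such that $m_n-f\ge c_1/n$ on $[\theta_0+3\pi/(2n),\theta_3]$. Let $\ell=n^{-19/20}$ and

$$\mathcal B=\{\theta\in[\theta_0-2\ell,\theta_3]\setminus\mathcal I:\ m_n-f(\theta)<c_1/n\}.$$

All points of $\mathcal B$ lie below $\theta_0+3\pi/(2n)$. Let $\mathcal B_j$ consist of those whose nearest peak is $\theta_p-2\pi j/n$. Only indices with $|j|\le Cn^{1/20}$ occur.

On $\mathcal B_j$, (5.11) gives $\alpha-m_n\le C(|j|+1)/n$. Therefore

$$h\ge-C(|j|+1)/n,\qquad 1-\operatorname{sgn}(s)\sin n\theta\le C(|j|+1)/n.$$

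So $\mathcal B_j$ lies within $C(|j|+1)^{1/2}n^{-3/2}=o(1/n)$ of its peak. This rules out $j=0$, since $\mathcal B$ avoids $\mathcal I$. It also rules out $j<0$, since those peaks exceed $\theta_0+2\pi/n-n^{-7/5}$.

For $j\ge1$ the peak is at least $jn^{-7/5}$ below $\theta_0$. Thus $\theta_0-\theta\ge\frac12jn^{-7/5}$ and $\theta_*-\theta\ge1/n$ on $\mathcal B_j$. By (5.6) and (5.8), $\mu(\mathcal B_j)\le C\Lambda j^{-1/2}n^{-1/10}$. Summing over $j\le Cn^{1/20}$ gives

$$\sum_{j\ge1}\frac jn\,\mu(\mathcal B_j)\le C\Lambda n^{-41/40}.\tag{5.15}$$

*Step 4: distant angles.* Choose a smooth function $\chi:[0,\pi]\to[0,1]$ which vanishes on $[\theta_0-\ell,\theta_2]$, equals one outside $[\theta_0-2\ell,\theta_3]$, and satisfies $|\chi^{(k)}|\le C_k\ell^{-k}$. Put $\bar h=m_n/(s^2-1)\ge c$. We claim that

$$\Big|\int\chi\,(h-\bar h)\,d\mu\Big|\le C\Lambda n^{-2}.\tag{5.16}$$

Indeed, $h-\bar h=m_ng_1(n\theta)-\operatorname{sgn}(s)\alpha(\theta)g_2(n\theta)$, where

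$$g_1(\vartheta)=\frac1{|s+e^{i\vartheta}|^2}-\frac1{s^2-1},\qquad g_2(\vartheta)=\frac{\sin\vartheta}{|s+e^{i\vartheta}|^2}.$$

These periodic functions are bounded by $C$ and have mean zero. They therefore have periodic primitives of each order $k$, bounded by $C_k$.

Insert (5.6), extend $\chi$ evenly, and write the integral as half the integral over $[-\pi,\pi]$. This is possible because $|\varphi(re^{i\theta})|$ is even, $y$ being real. The factors multiplying $g_1(n\theta)$ and $g_2(n\theta)$ are smooth and periodic, since $\alpha\sin^2\theta$ is smooth. On the support of $\chi$ we have $\Delta\ge\ell$, so by (5.7) their $k$th derivatives are at most $C_k\Lambda\ell^{-k-4}$. Integrating by parts $k$ times bounds the integral by

$$C_k\Lambda n^{-k}\ell^{-k-4}\le C_k\Lambda n^{4-k/20}.$$

The choice $k=120$ proves (5.16).

*Step 5: conclusion.* Let $\tilde h=(1-\chi)h+\chi\bar h-\beta\psi$. On $\mathcal I$ we have $\chi=0$, and $\tilde h\ge cq$ by (5.14). Outside $\mathcal I\cup\mathcal B$, the definition of $\mathcal B$ and (5.14) give $\tilde h\ge c/n$. On $\mathcal B_j$ we have $\tilde h\ge-Cj/n$. As $q\le1$, these bounds combine to

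$$\tilde h\ge\frac cn\,q-C\sum_{j\ge1}\frac jn\mathbf 1_{\mathcal B_j}\qquad\text{on }[0,\pi].$$

By (5.13), (5.15) and (5.16),

$$\int h\,d\mu\ge\Lambda\big(cn^{-1}-Cn^{-41/40}-Cn^{-2}\big)\ge0$$

for large $n$. This is (5.12), and the theorem follows. ∎

## 6. Applications to Stokes and stabilized problems

Consider a conforming, inf-sup stable discretization of the Stokes problem with homogeneous Dirichlet conditions. In the $L^2$ inner product, $c_0I\le BA^{-1}B^T\le I$ with $0<c_0<1$ independent of the mesh [3]. The choice $Q_B=\frac12(1+c_0)I$ satisfies (2.2) with $\gamma=(1-c_0)/(1+c_0)$.

Suppose that one symmetric multigrid cycle satisfies (2.1) with a mesh independent factor $\delta_0$. Then $k$ cycles satisfy it with $\delta=\delta_0^k$. By Theorem 2 and Remark 4.1, the condition $\delta_0^k<\gamma^2$ is necessary and sufficient for the guarantee $W_n$ to reach that of exact solves. Once this condition and (4.1) hold, further inner cycles cannot improve $W_n$.

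As an illustration, let $\gamma=0.9$ and $\delta=0.5$. Then $\rho\approx0.967$, and the bound of [3] after 100 steps is about $3.5\times10^{-2}$. Condition (4.1) holds for $n\ge79$, so the true worst case is $W_{100}=0.9^{100}\approx2.7\times10^{-5}$.

Finally, suppose that the zero block in (1.1) is replaced by $-C$, with $C$ symmetric and nonnegative, and that the second update becomes

$$Y_{j+1}=Y_j+Q_B^{-1}(BX_{j+1}-CY_j-G).$$

This is Algorithm 2.1 with $H_1$ replaced by $H_1\times H_2$ and with the data

$$\tilde A=\operatorname{diag}(A,I),\qquad\tilde Q_A=\operatorname{diag}(Q_A,I),\qquad\tilde B=(B\ \ C^{1/2}),\qquad\tilde F=(F,0).$$

Indeed, the added component of the new iterate is $-C^{1/2}Y_j$, and it does not contribute to (2.3). Theorems 1, 2 and 3 therefore hold for stabilized problems, with $BA^{-1}B^T+C$ in place of $BA^{-1}B^T$ in (2.2).
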